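# Convergence rates of spectral gradient methods with exponential penalties for linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez, Pilotta and Raydan minimize a smooth function subject to $Ax=b$, $x\ge0$ by moving the bounds into an exponential penalty and solving the subproblems with a nonmonotone preconditioned spectral gradient method. They prove that limit points are stationary if a strictly positive feasible point exists and the preconditioners are uniformly bounded. We establish a rate for this scheme. Suppose that $b\neq0$, that the penalized level sets and the outer iterates are bounded, that the gradient is locally Lipschitz, and that the preconditioners follow the regularized Hessian of the penalty up to constant factors. With inner tolerances inversely proportional to the penalty parameter, the KKT error is then $O(N^{-1/2})$, where $N$ counts all inner iterations, although the penalty parameter tends to infinity. No convexity, interior point or feasible start is required. For fixed penalty weights, the result extends to infeasible problems, relative to the set of least violation, and improves to $O(1/N)$ for convex or analytic objectives. A variant with relaxed bounds and a nearly feasible start has a complexity bound that involves no condition number of $A$ and is optimal up to one logarithm.

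**Key words:** Linearly constrained optimization, exponential penalty, spectral gradient method, nonmonotone line search, worst-case complexity.

## 1 Introduction

Spectral gradient methods combine the steplength of Barzilai and Borwein [2] with the nonmonotone line search of [17]. Their projected version [7] applies to

$$\text{Minimize } f(x)\ \text{ subject to }\ Ax=b,\ x\ge0,\tag{1}$$

but it solves a quadratic program with inequalities at each iteration. Martínez, Pilotta and Raydan [23] avoid this by penalizing the bounds exponentially, so that an inner iteration needs one gradient and one linear system. Their main result [23, Theorem 3] states that limit points are stationary when (1) has a feasible point $x>0$. It gives no rate. It also relies on uniformly bounded preconditioners, whereas the Hessians used in their implementation grow with the penalty parameter.

The qualitative theory has since advanced. Exponential and related augmented Lagrangian methods converge under constraint qualifications that linear constraints always satisfy [13] (see also [4]), and infeasible problems are studied in [6, 10]. Removing the interior point is therefore not new by itself.

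Less is known about the work needed to reach a KKT error $\varepsilon$. Augmented Lagrangian methods are analyzed in [5, 16]. With linear inequalities and first derivatives, the order $\varepsilon^{-2}$ is obtained in [16], up to logarithms, assuming bounded penalty parameters. For growing parameters, the best bound we know is $\tilde O(\varepsilon^{-5/2})$, for an accelerated proximal penalty method under Slater's condition [21]. For quadratic penalization of nonlinear equalities, [15] gives $\tilde O(\varepsilon^{-3})$ with first derivatives and $\tilde O(\varepsilon^{-5/2})$ with second derivatives.

Other kinds of methods attain $O(\varepsilon^{-2})$. For the smoothed proximal Lagrangian method [24], the bound depends on a Hoffman constant of the constraints. The interior methods [12, 18, 20] need a strictly feasible point, and their bounds depend polynomially on the number of inequalities.

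We prove the following.

- **The scheme of [23] needs $O(\varepsilon^{-2})$ inner iterations in total** (Theorem 3). This is the order of the gradient method without constraints. We assume $b\ne0$, a locally Lipschitz gradient, bounded level sets and outer iterates, and preconditioners that follow the curvature of the penalty. The penalty function, its update and the line search are unchanged. If the weights are fixed, the problem may be infeasible, and the bound becomes $O(\varepsilon^{-1})$ for convex or analytic $f$ (Corollary 1).
- **A variant is insensitive to the conditioning of the constraints** (Theorem 4). Given a nearly feasible start, a Lipschitz constant $L$ of $\nabla f$ and a bound $\Delta$ on the initial gap, it takes $O\big(L\Delta\varepsilon^{-2}\log(2n+nL\Delta\varepsilon^{-2})\big)$ steps and violates each bound by at most $\varepsilon/L$. This is optimal up to the logarithm.
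- **The condition on the preconditioners matters.** With bounded ones, a subproblem that otherwise costs $\Theta(\varepsilon^{-2})$ iterations can cost $\Omega(\varepsilon^{-3})$ (Proposition 1).

To our knowledge these bounds are new. They count gradients and linear systems. The matrix of the system may change, so an iteration can cost more than one of [21, 24].

Three ideas are borrowed. Stability of the Hessian of exponential-type functions on small balls is used in [1, 11], and a related idea for nonconvex functions in [14]. Nonmonotone iterations are counted as in [9]. Correcting a multiplier estimate by the Newton step is customary in barrier methods.

Section 2 analyzes the inner method and Section 3 the penalty. The convergence theorems are in Section 4. Section 5 constructs suitable preconditioners, Section 6 gives lower bounds, and Section 7 concludes.

## 2 Preconditioned spectral gradient method without bounds

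Let $V=\{x\in\mathbb R^n: Ax=b\}$ be nonempty, let $P$ be the orthogonal projector onto $\ker A$, and let $\|\cdot\|$ be the Euclidean norm. We minimize $F=f+\Phi$ on $V$. Here $f$ is continuously differentiable, and $\Phi$ is a convex $C^2$ function such that, for some $\rho>0$,

$$\nabla^2\Phi(x+s)\preceq3\nabla^2\Phi(x)\quad\text{whenever }\|s\|\le1/\rho.\tag{2}$$

Fix $\gamma\in(0,1)$, an integer $M\ge0$, and $0<\alpha_{\min}\le1\le\alpha_{\max}$. The next two algorithms restate Algorithms 1–3 of [23], with the spectral scaling in the form of equation (10) there.

**Algorithm 1.** *Spectral gradient method with re-initialization*

Take $y_0\in V$, a tolerance $\omega>0$, $\alpha=1$, and a symmetric matrix $\bar B$ that is positive definite on $\ker A$. For $j=0,1,\dots$:

**Step 1.** If desired, replace $\bar B$ by another such matrix and reset $\alpha=1$. Put $B_j=\alpha\bar B$.

**Step 2.** Let $d_j$ minimize $\frac12d^TB_jd+\nabla F(y_j)^Td$ subject to $Ad=0$. If $\|d_j\|\le\omega$, return $y_j$.

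**Step 3.** Obtain $\lambda_j$ from Algorithm 2, and set $s_j=\lambda_jd_j$ and $y_{j+1}=y_j+s_j$. Let $\alpha$ be the projection of $s_j^T(\nabla F(y_{j+1})-\nabla F(y_j))/s_j^T\bar Bs_j$ onto $[\alpha_{\min},\alpha_{\max}]$.

**Algorithm 2.** *Nonmonotone line search*

Start with $\lambda=1$. Replace $\lambda$ by any number in $[0.1\lambda,0.9\lambda]$ until

$$F(y_j+\lambda d_j)\le\max_{0\le i\le\min\{j,M\}}F(y_{j-i})+\gamma\lambda\nabla F(y_j)^Td_j.\tag{3}$$

In the *capped* version, trial steps longer than $1/\rho$ are rejected without evaluating $F$. Theorems 1–3 hold for both versions. In both, $F(y_j)\le F(y_0)$ for all $j$.

Our first condition on the preconditioners involves constants $\kappa\ge1$ and $\ell>0$:

$$d^TB_jd\ge\kappa^{-1}d^T\big(\ell I+\nabla^2\Phi(y_j)\big)d\quad\text{for all }d\in\ker A.\tag{4}$$

**Theorem 1.** *Assume (2), (4) and $\omega\le1/\rho$. Let $L>0$ and $p\in(0,1]$ be such that $\|\nabla f(y_j+s)-\nabla f(y_j)\|\le L\|s\|^p$ for every iterate $y_j$ and every $s\in\ker A$ with $\|s\|\le1/\rho$. Put*

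$$c_0=\frac{1-\gamma}{3\kappa},\qquad t_*=\min\Big\{c_0\omega,\Big(\frac{c_0\ell\omega}{L}\Big)^{1/p}\Big\},\qquad\beta=\frac{\gamma\ell\omega t_*}{10\kappa}.$$

*Then every line search is finite, and every iterate satisfies*

$$F(y_j)\le F(y_0)-\frac{j\beta}{M+1}.\tag{5}$$

*Proof.* Suppose that $d=d_j$ has norm greater than $\omega$, and let $q=d^TB_jd=-\nabla F(y_j)^Td$. By (4),

$$\ell\omega\|d\|\le\kappa q,\qquad d^T\nabla^2\Phi(y_j)d\le\kappa q.\tag{6}$$

Consider a trial step of length $t=\lambda\|d\|\le t_*$. Then $t\le1/\rho$, $\lambda\le c_0$ and $Lt^p\le c_0\ell\omega$. Taylor's formula, (2) and (6) give

$$F(y_j+\lambda d)-F(y_j)+\lambda q\le Lt^{1+p}+\tfrac32\lambda^2\kappa q\le\tfrac52c_0\kappa\lambda q\le(1-\gamma)\lambda q.$$

Hence this step is accepted. The first trial step is longer than $t_*$, so the accepted step has length at least $t_*/10$. By (6), $\gamma\lambda_jq\ge\beta$.

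If (5) holds up to index $j$, then (3) yields

$$F(y_{j+1})\le F(y_0)-\frac{(j-M)\beta}{M+1}-\beta=F(y_0)-\frac{(j+1)\beta}{M+1}.\qquad\square$$

The size of $\nabla^2\Phi$ does not enter $\beta$. The parameter $\rho$ only restricts the tolerance.

## 3 Penalizing the bounds

Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, and let $\circ$ denote the componentwise product. As in [23], let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t+t^2/2$ for $t>0$. For $\rho>0$ and weights $\mu_i>0$, define

$$\Phi_{\rho,\mu}(x)=\frac1\rho\sum_i\mu_i\psi(-\rho x_i),\qquad Q_\mu(x)=\frac12\sum_i\mu_i(x_i)_-^2.$$

With $w_i(x)=\mu_ie^{-\rho(x_i)_+}$, the function $\Phi=\Phi_{\rho,\mu}$ satisfies

$$\Phi=\rho Q_\mu+\mu^Tx_-+\frac1\rho\sum_iw_i,\qquad-\nabla\Phi=\rho\,\mu\circ x_-+w,\qquad\nabla^2\Phi=\rho\operatorname{diag}(w).\tag{7}$$

In particular, (2) holds.

When $B_j$ grows with $\rho$, a direction of length $1/\rho$ does not force $P\nabla F$ to be small. We therefore correct the usual multiplier estimate $-\nabla\Phi$. This uses a second condition:

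$$B_j=E_j+D_j,\qquad\|PE_jP\|\le\kappa\ell,\qquad D_j\text{ diagonal},\quad0\preceq D_j\preceq\kappa\nabla^2\Phi(y_j).\tag{8}$$

The bounded preconditioners of [23] satisfy (8) with $D_j=0$. Section 5 gives matrices that satisfy both (4) and (8).

**Lemma 1.** *Let Algorithm 1 return $x=y_j$ for $F=f+\Phi_{\rho,\mu}$. Assume (8), and that $D_j=0$ or $\omega\le1/(2\kappa\rho)$. Then there is a vector $\theta$ such that*

$$\|P(\nabla f(x)-\rho\,\mu\circ x_--\theta)\|\le\kappa\ell\omega,\qquad0\le\theta_i\le2\mu_ie^{-\rho(x_i)_+}.\tag{9}$$

*Proof.* Take $\theta=w(x)-D_jd_j$. By (7) and (8), $|(D_jd_j)_i|\le w_i(x)/2$, which gives the bounds on $\theta$. Since $P(\nabla F(x)+B_jd_j)=0$, the vector in the first inequality equals $-PE_jPd_j$. $\square$

Let $X$ be the feasible set of (1). The next lemma describes the set that replaces it when it is empty.

**Lemma 2.** *The function $Q_\mu$ attains its minimum $Q^*$ on $V$. All minimizers have the same negative part $v$, and they form the set*

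$$X^*=\{x\in V:x\ge-v\}.$$

*Moreover, $P(\mu\circ v)=0$, and there is $H>0$ such that, for all $x\in V$,*

$$Q_\mu(x)-Q^*\ge\tfrac12\big(\min_i\mu_i\big)\|x_--v\|^2,\qquad\operatorname{dist}(x,X^*)\le H\|x_--v\|.\tag{10}$$

*If $X\ne\emptyset$, then $v=0$ and $X^*=X$ for every $\mu$.*

*Proof.* Minimizing $Q_\mu$ on $V$ amounts to minimizing $\frac12\sum_i\mu_iu_i^2$ on the polyhedron $\{u:x+u\ge0\text{ for some }x\in V\}$. Hence a minimizer $\bar x$ exists. Put $v=\bar x_-$. Optimality gives $P(\mu\circ v)=0$, so $\sum_i\mu_iv_i(x_i+v_i)=0$ on $V$. Adding this identity to $Q_\mu(x)-Q^*$, we obtain

$$Q_\mu(x)-Q^*=\sum_i\mu_i\Big[\tfrac12\big((x_i)_--v_i\big)^2+v_i(x_i)_+\Big].$$

This proves the first inequality and shows that minimizers satisfy $x_-=v$. Conversely, $x\ge-v$ implies $Q_\mu(x)\le Q^*$.

Hoffman's theorem [19] gives $\operatorname{dist}(x,X^*)\le H\|(x+v)_-\|$ on $V$. Since $(x+v)_-=(x_--v)_+$, the second inequality follows. The last assertion is immediate. $\square$

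On $X^*$, the bounds with $v_i>0$ hold as equalities. Accordingly, we define the KKT error of $x\in V$ as

$$\mathcal E(x)=\operatorname{dist}(x,X^*)+\inf_\nu\Big\{\|P(\nabla f(x)-\nu)\|+\sum_i|\nu_i(x_i+v_i)|\ :\ \nu_i\ge0\text{ if }v_i=0\Big\}.$$

For a feasible problem, this is the sum of the feasibility, stationarity and complementarity errors of (1). Every $\nu$ in the infimum satisfies $\nu^T(z+v)\ge0$ on $X^*$. Therefore

$$\nabla f(x)^T(z-x)\ge-\mathcal E(x)\max\{1,\|z-x\|\}\quad\text{for all }z\in X^*.\tag{11}$$

## 4 Global convergence

Fix $0<\mu_{\min}\le\mu_{\max}$, $\rho_0>0$, $\tau\in(0,1)$ and $\eta>1$. We keep the level-set assumption and the outer iteration of [23].

**Assumption 1.** *For all $\rho\ge\rho_0$ and $\mu\in[\mu_{\min},\mu_{\max}]^n$, the level sets of $f+\Phi_{\rho,\mu}$ in $V$ are bounded.*

**Algorithm 3.** *Exponential-Lagrangian scheme*

Take any $x^{-1}\in V$ and set $\sigma_0=0$. For $k=0,1,\dots$:

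**Step 1.** Choose $\mu^k\in[\mu_{\min},\mu_{\max}]^n$ and put $F_k=f+\Phi_{\rho_k,\mu^k}$.

**Step 2.** Apply Algorithm 1 to $F_k$ with tolerance $\omega_k$. Start from $x^{k-1}$, or from any point of $V$ where $F_k$ is no larger. Call the result $x^k$.

**Step 3.** Set $\underline\mu_i^k=\mu_i^k\psi'(-\rho_kx_i^k)$ and $\sigma_{k+1}=\max_i|\min\{\underline\mu_i^k,x_i^k\}|$.

**Step 4.** Set $\rho_{k+1}=\rho_k$ if $\sigma_{k+1}\le\tau\sigma_k$, and $\rho_{k+1}=\eta\rho_k$ otherwise.

We begin with a qualitative statement that contains Theorems 2 and 3 of [23]. Once Lemma 1 is available, its proof is a standard limiting argument (compare [6, 13]).

**Theorem 2.** *Let $f\in C^1(\mathbb R^n)$, and let $\{x^k\}$ be generated by Algorithm 3 with $\omega_k\to0$. Assume that the hypotheses of Lemma 1 hold at every outer iteration, with fixed $\kappa$ and $\ell$. Let $(x^*,\mu^*)$ be a limit point of $\{(x^k,\mu^k)\}$, and let $X^*$ correspond to $\mu^*$. Then $x^*\in X^*$ and*

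$$\nabla f(x^*)^T(z-x^*)\ge0\quad\text{for all }z\in X^*.$$

*In particular, $x^*$ is stationary for (1) whenever $X\ne\emptyset$.*

*Proof.* Limits are taken along the relevant subsequence. If $\{\rho_k\}$ is bounded, then $\sigma_k\to0$, and so $x^*\ge0$. If $\rho_k\to\infty$, dividing (9) by $\rho_k$ gives $P\nabla Q_{\mu^*}(x^*)=0$. In both cases $x^*\in X^*$, so $v=x^*_-$.

Suppose that $x_i^*>0$. Then $\underline\mu_i^k\to0$, because $\sigma_k\to0$ in the first case and $\rho_kx_i^k\to\infty$ in the second. The $i$th component of the multiplier in (9) lies in $[0,2\underline\mu_i^k]$, so it also tends to zero. Thus the distance from $\nabla f(x^k)$ to

$$\operatorname{range}(A^T)+\{\nu\ge0:\nu_i=0\text{ if }x_i^*>0\}$$

tends to zero. This cone is finitely generated, hence closed, and so it contains $\nabla f(x^*)$. Finally, if $z\in X^*$ and $x_i^*\le0$, then $z_i\ge-v_i=x_i^*$. The inequality follows. $\square$

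Let $N_k$ be the number of directions computed in outer iterations $0,\dots,k$. Each direction requires one gradient and one linear system. Our main result is the following.

**Theorem 3.** *Let Assumption 1 hold, let $b\ne0$, and let $\nabla f$ be Hölder continuous with exponent $p\in(0,1]$ on bounded sets. Suppose that $X\neq\emptyset$ or that $\mu^k$ does not depend on $k$. Run Algorithm 3 with $\omega_k=1/(2\kappa\rho_k)$ and with preconditioners that satisfy (4) and (8) for fixed $\kappa$ and $\ell$.*

*Then every outer iteration is finite. If $\|x^k\|\le R$ for all $k$, then $\rho_k\to\infty$ and*

$$\mathcal E(x^k)\le\frac C{\rho_k},\qquad N_k\le C\rho_k^{1+1/p}\qquad(k\ge0),$$

*where $C$ depends only on $f$, $A$, $b$, $x^{-1}$, $R$ and the parameters of the algorithms.*

*In particular, for $p=1$ we have $\mathcal E(x^k)=O(N_k^{-1/2})$, and an error of at most $\varepsilon$ is reached after $O(\varepsilon^{-2})$ inner iterations in total.*

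*Proof.* The inner iterates of a given outer iteration lie in a compact level set, so they are finite in number by Theorem 1. Under either alternative, $v$, $X^*$ and $Q^*$ do not depend on $k$. Write $Q_k=Q_{\mu^k}$. The constant $C$ may change from line to line.

*(a) Feasibility.* Let $x=x^k$, let $z$ be its projection onto $X^*$, and let $\theta$ be given by Lemma 1. Convexity and (9) imply

$$\rho_k(Q_k(x)-Q^*)\le\rho_k(\mu^k\circ x_-)^T(z-x)\le\big(\|\nabla f(x)\|+\|\theta\|+\kappa\ell\omega_k\big)\|z-x\|.\tag{12}$$

The factor in parentheses on the right is bounded. Combining (12) with both inequalities in (10), we get

$$\|x^k_--v\|+\operatorname{dist}(x^k,X^*)\le\frac C{\rho_k},\qquad Q_k(x^k)-Q^*\le\frac C{\rho_k^2}.\tag{13}$$

*(b) The KKT error.* Put $\nu^k=\rho_k\,\mu^k\circ(x^k_--v)+\theta$. This vector is bounded by (13), and $\nu_i^k\ge0$ if $v_i=0$. Since $P(\mu^k\circ v)=0$, (9) gives the first of the estimates

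$$\|P(\nabla f(x^k)-\nu^k)\|\le\frac\ell{2\rho_k},\qquad|\nu_i^k(x_i^k+v_i)|\le\frac C{\rho_k}.\tag{14}$$

For the second, note that $|x_i^k+v_i|\le\operatorname{dist}(x^k,X^*)$ if $v_i>0$ or $x_i^k<0$. In the remaining case,

$$0\le\nu_i^kx_i^k\le2\mu_{\max}x_i^ke^{-\rho_kx_i^k}\le\mu_{\max}/\rho_k.$$

Hence $\mathcal E(x^k)\le C/\rho_k$.

*(c) Passing to the next subproblem.* Subtract a constant from the penalty by setting $\Psi_k=\Phi_{\rho_k,\mu^k}-\rho_kQ^*-v^T\mu^k$. By (7),

$$\Psi_k(x)=\rho_k(Q_k(x)-Q^*)+(x_--v)^T\mu^k+\frac1{\rho_k}\sum_i\mu_i^ke^{-\rho_k(x_i)_+}.$$

For $k\ge1$ we have $\rho_k\le\eta\rho_{k-1}$ and $Q_k-Q^*\le(\mu_{\max}/\mu_{\min})(Q_{k-1}-Q^*)$ on $V$. Thus (13) gives

$$|\Psi_k(x^{k-1})|+|\Psi_k(x^k)|\le C/\rho_k.\tag{15}$$

After enlarging $C$, this also holds for $k=0$.

Let $\hat\mu$ have all entries equal to $\mu_{\min}$ if $X\ne\emptyset$, and let it be the fixed weight vector otherwise. By (7),

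$$\Psi_k\ge\Phi_{\rho_0,\hat\mu}-C\quad\text{on }V.\tag{16}$$

Every inner iterate $y$ of outer iteration $k$ satisfies

$$f(y)+\Psi_k(y)\le f(x^{k-1})+\Psi_k(x^{k-1})\le C.$$

By (16) and Assumption 1, all inner iterates lie in one bounded set. Theorem 1 therefore applies with the same $L$ for all $k$, and $\beta\ge\rho_k^{-1-1/p}/C$. Consequently, with $N_{-1}=0$,

$$N_k-N_{k-1}\le1+C\rho_k^{1+1/p}\Delta_k,\qquad\Delta_k:=F_k(x^{k-1})-F_k(x^k).\tag{17}$$

*(d) A value $\rho$ is used in at most $C\rho$ outer iterations.* Since $b\ne0$, there is $c>0$ such that every point of $V$ has a coordinate of modulus at least $c$. Considering that coordinate for the lower bound, we find

$$\min\{c,\mu_{\min}e^{-\rho_kR}\}\le\sigma_{k+1}\le R.$$

If $\rho_r=\dots=\rho_s=\rho$ with $s>r$, Step 4 gives

$$\min\{c,\mu_{\min}e^{-\rho R}\}\le\sigma_s\le\tau^{s-r-1}\sigma_{r+1}\le\tau^{s-r-1}R.$$

As $\rho\ge\rho_0$, it follows that $s-r+1\le C\rho$. In particular, $\rho_k\to\infty$.

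*(e) Summation.* Let $r,\dots,s$ be all the outer iterations that use the value $\rho$. By (15) and (d),

$$\sum_{k=r}^s\Delta_k\le f(x^{r-1})-f(x^s)+(s-r+1)\frac C\rho\le C.$$

By (17), together they compute at most $C\rho^{1+1/p}$ directions. The values of $\rho$ form a geometric progression, so $N_k\le C\rho_k^{1+1/p}$.

For the last assertion, take the first $k$ with $\rho_k\ge C/\varepsilon$. Then $\rho_k\le\max\{\rho_0,\eta C/\varepsilon\}$. $\square$

**Remarks**

1. The condition $b\ne0$ can always be arranged by appending a variable and the equation $x_{n+1}=1$. Part (d) shows that analyses which assume bounded penalty parameters do not apply in this setting.

2. The outer iterates are automatically bounded if $X^*$ is bounded and $\nabla f$ is $L$-Lipschitz on $V$. Indeed, $\|\nabla f(x)\|\le C+LH\|x_--v\|$ in that case. Thus (10) and (12) bound $\|x_-^k-v\|$ once $\rho_k\ge4LH^2/\mu_{\min}$. If $\rho_k$ never reaches this value, then $\sigma_k\to0$ and $x_-^k\to0$. In either case, (10) bounds $x^k$.

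3. They are also bounded if a feasible point $z$ is known and Step 2 starts from the better of $z$ and $x^{k-1}$. This follows from $F_k(x^k)\le f(z)+n\mu_{\max}/\rho_0$ and (16).

4. In Theorem 3, each line search uses $O(\log(2+\rho_k))$ function values, since $\|d_j\|\le C\rho_k$ by (4) and $t_*\ge\rho_k^{-1/p}/C$.

With fixed weights, as in the implementation of [23], the rate improves for two large classes of objectives.

**Corollary 1.** *Let the hypotheses of Theorem 3 hold with $p=1$, bounded outer iterates and fixed weights. If $f$ is convex or real analytic, then $N_k=O(\rho_k)$, and so $\mathcal E(x^k)=O(1/N_k)$. Here the constants may depend on the run.*

*Proof.* It suffices to find $f^*$ such that

$$f(x^k)=f^*+O(1/\rho_k).\tag{18}$$

Indeed, $F_r=\dots=F_s$ in part (e). Hence $\sum_{k=r}^s\Delta_k=F_r(x^{r-1})-F_r(x^s)$, which is $O(1/\rho)$ by (15) and (18). By (17) and (d), these outer iterations compute $O(\rho)$ directions.

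Suppose that $f$ is convex. By Theorem 2, a limit point $x^*$ minimizes $f$ on $X^*$. Inequality (11) gives $f(x^k)\le f(x^*)+O(1/\rho_k)$, and (13) gives the opposite estimate.

Suppose now that $f$ is analytic. For large $k$, put

$$\delta_k=\frac{\log\rho_k}{\rho_k},\qquad I=\{i:x_i^k+v_i\le\delta_k\},\qquad V_I=\{x\in V:x_i=-v_i\text{ for }i\in I\}.$$

By (13), $I$ contains the support of $v$, and $|x_i^k+v_i|\le\delta_k$ for $i\in I$. For $i\notin I$ we have $0\le\nu_i^k\le2\mu_{\max}/\rho_k$.

There are finitely many index sets, and the residual of an inconsistent linear system is bounded away from zero. Hence, for large $k$, $V_I$ is nonempty and contains a point $\hat x^k$ with $\|\hat x^k-x^k\|=O(\delta_k)$. By (14), the gradient of $f|_{V_I}$ at $\hat x^k$ is $O(\delta_k)$, and

$$f(x^k)-f(\hat x^k)=\sum_{i\in I}\nu_i^k(x_i^k+v_i)+O(\delta_k^2)=O(1/\rho_k).$$

Łojasiewicz's inequality [22] states that an analytic function $h$ satisfies $|h(x)-h(y)|\le C\|\nabla h(x)\|^{\xi}$, for some $\xi>1$, near each critical point $y$. Take a closed ball containing all $\hat x^k$, and cover the critical points of each $f|_{V_I}$ in that ball by finitely many such neighborhoods. For large $k$, the point $\hat x^k$ lies in one of them. We obtain a finite set $W$ and an exponent $\xi>1$ with $\operatorname{dist}(f(\hat x^k),W)=O(\delta_k^\xi)$. Thus $\operatorname{dist}(f(x^k),W)=O(1/\rho_k)$.

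Finally, the bounded sequence $f(x^k)+\Psi_k(x^k)$ can increase only when $\rho_k$ changes, and then by $O(1/\rho_k)$, by (15). These increases are summable, so the sequence converges. Hence $f(x^k)$ converges to an element $f^*$ of $W$, and (18) follows. $\square$

The constant in Theorem 3 depends on $n$ and on the Hoffman constant $H$. Relaxing the bounds slightly removes $H$ and leaves only a logarithm of $n$. A single subproblem is then enough, and Assumption 1 is not needed. Write $X_\delta=\{x\in V:x_i\ge-\delta\text{ for all }i\}$.

**Theorem 4.** *Let $\varepsilon,\delta,\Delta>0$ and $y_0\in X_{\delta/2}$. Assume that, on $X_{2\delta}$, the gradient of $f$ is $L$-Lipschitz and $f\ge f(y_0)-\Delta$. Put*

$$\Lambda=\log\Big(2n+\frac{6n\Delta}{\varepsilon\delta}\Big),\quad\rho=\frac{2\Lambda}\delta,\quad\ell=\rho\varepsilon,\quad\omega=\frac1{2\kappa\rho},\quad\Phi(x)=2\Delta\sum_i\psi(-\rho(x_i+\delta)).$$

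*Apply Algorithm 1 to $f+\Phi$, with the capped line search and preconditioners that satisfy (4) and (8). It stops after at most*

$$C\Delta\Big(\frac L{\varepsilon^2}+\frac\Lambda{\varepsilon\delta}\Big)\tag{19}$$

*steps, where $C$ depends only on $\gamma$, $M$ and $\kappa$. The returned point $x$ lies in $X_\delta$, and there is $\nu\ge0$ such that*

$$\|P(\nabla f(x)-\nu)\|\le\varepsilon,\qquad\nu_i=0\text{ whenever }x_i\ge0.\tag{20}$$

*In particular, $\nabla f(x)^T(z-x)\ge-\varepsilon\|z-x\|$ for every $z\in X$.*

*Proof.* In the variables $x_i+\delta$, the function $\Phi$ is the penalty of Section 3 with weights $\mu_i=2\Delta\rho$. We have $\Phi(y_0)\le2n\Delta e^{-\Lambda}\le\Delta$ and $1/\rho\le\delta$.

We show by induction that $y_j\in X_\delta$. If this holds for $j$, all points of $V$ within distance $1/\rho$ of $y_j$ lie in $X_{2\delta}$. These include $y_{j+1}$, so

$$\Phi(y_{j+1})\le F(y_0)-f(y_{j+1})\le2\Delta.$$

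Each value of $\psi$ in $\Phi(y_{j+1})$ is therefore at most $1$, which means that $y_{j+1}\in X_\delta$.

Theorem 1 now applies with $p=1$ and

$$\beta=\frac{\gamma c_0\,\varepsilon}{40\kappa^3}\min\Big\{\frac1\rho,\frac\varepsilon L\Big\}.$$

Since $F(y_0)-F(y_j)\le2\Delta$, (5) gives (19).

Lemma 1 provides a nonnegative multiplier with residual at most $\kappa\ell\omega=\varepsilon/2$. If $x_i\ge0$, its $i$th component is at most

$$4\Delta\rho e^{-\rho\delta}=\frac{8\Delta}\delta\Lambda e^{-2\Lambda}\le\frac{3\Delta}\delta e^{-\Lambda}\le\frac\varepsilon{2n}.$$

Setting these components to zero gives (20). The last assertion holds because $\nu^T(z-x)\ge0$ for $z\in X$. $\square$

## 5 Implementation features

**Preconditioners.** At a re-initialization at the point $\bar y$, take

$$\bar B=G+\ell I+\nabla^2\Phi(\bar y),\qquad G=G^T,\quad\|G\|\le\ell/2.$$

The choice $G=0$ gives a diagonal matrix and needs neither second derivatives nor a Lipschitz constant of $f$. The choice $G=\nabla^2f(\bar y)$, allowed when $\ell$ is large enough, gives the Hessian preconditioner of [23] shifted by $\ell I$.

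**Re-initialization criterion.** The matrix $\bar B$, and hence the factorization of the KKT matrix, may be kept as long as

$$\frac12\le\frac{\ell+\Phi_{ii}(\bar y)}{\ell+\Phi_{ii}(y_j)}\le2\quad\text{for all }i,\tag{21}$$

where $\Phi_{ii}$ are the diagonal entries of $\nabla^2\Phi$. This test costs $O(n)$ operations.

Under this rule, (4) and (8) hold with $\kappa=\max\{4/\alpha_{\min},3\alpha_{\max}\}$. For (4), note that

$$\bar B\succeq\tfrac12(\ell I+\nabla^2\Phi(\bar y))\succeq\tfrac14(\ell I+\nabla^2\Phi(y_j)).$$

For (8), take $(D_j)_{ii}=\alpha\min\{\Phi_{ii}(\bar y),2\Phi_{ii}(y_j)\}$. By (21), $E_j/\alpha$ is the sum of $G$ and a diagonal matrix with entries in $[\ell,2\ell]$.

**Initial point.** Theorem 3 accepts any point of $V$. For Theorem 4, suppose that only a point of $V$ at distance $r$ from $X\neq\emptyset$ is known. Apply the accelerated gradient method to $\frac12\|x_-\|^2$ on $V$. After $j$ steps its value is at most $2r^2/(j+1)^2$ [3, Theorem 4.4]. Hence $\lceil4r/\delta\rceil$ applications of $P$ produce a point of $X_{\delta/2}$, without evaluating $f$.

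## 6 Lower bounds

We first compare the two kinds of preconditioners on a family of subproblems. Take $n=2$, no equality constraints, $\mu=(1,1)$, and

$$a=\frac{2\alpha_{\max}}\rho,\qquad f(x)=h(x_1)+2x_2,\qquad h'(t)=\max\{-a,\,t-2/a\},\qquad y_0=\Big(1,\frac{a-1}\rho\Big).$$

For large $\rho$, the function $F=f+\Phi_{\rho,\mu}$ is convex and coercive, $\nabla f$ is $1$-Lipschitz, and $F(y_0)-\min F\le3$. Also, $\mathcal E(x)\ge a$ whenever $x_1\le1/a$.

**Proposition 1.** *Apply Algorithm 1 to this example with the uncapped line search and $\omega=1/(2\kappa\rho)$, where $\kappa$ is as in Section 5. As $\rho\to\infty$:*

*(i) With $G=0$, $\ell=1$ and rule (21), it takes $\Theta(\rho^2)$ steps.*

*(ii) With $\bar B=I$, $M\le12$ and $\gamma\le2/5$, there is an admissible choice of backtracking factors for which it takes $\Omega(\rho^3)$ steps.*

*Proof.* Write $g=\nabla F$. For large $\rho$ and $1\le x_1\le1/a$, we have $g_1\in[-2a,-a]$. In both cases $1\le\bar B_{11}\le2$, so $\|d_j\|\ge a/(2\alpha_{\max})>\omega$. Thus $x_1$ increases, and the algorithm cannot stop before $x_1>1/a$.

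(i) Each step increases $x_1$ by at most $2a/\alpha_{\min}$, which gives the lower bound. Theorem 1 gives the upper bound.

(ii) For $x_2\le0$ we have $g_2=1+\rho x_2$, and the part of $F$ that depends on $x_2$ equals $g_2^2/(2\rho)$ plus a constant. Trial points have the form $y_j-tg$, and the first has $t\ge1/\alpha_{\max}$. We show by induction that, while $x_1\le1/a$, we have $|g_2|=a$ and the step $t=2/\rho$ can be selected.

This step reverses the sign of $g_2$. It decreases $F$ by at least $ta|g_1|\ge\frac25t\|g\|^2$, so it satisfies (3). It decreases $F$ by at most $tg_1^2\le8a^2/\rho$. If all earlier steps were of this kind, the maximum in (3) is therefore at most $F(y_j)+96a^2/\rho$.

At $t=20/\rho$ the second coordinate is still negative, provided that $19a<1$. There $F$ exceeds $F(y_j)$ by at least $(180-80)a^2/\rho$. This trial is rejected, and by convexity so is every longer one. Every number in $(0,0.9]$ is a product of factors in $[0.1,0.9]$. For large $\rho$, the search can thus reach $20/\rho$ and pass from there to $2/\rho$.

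Each step then increases $x_1$ by at most $4a/\rho$. Hence at least $(1/a-1)\rho/(4a)=\Omega(\rho^3)$ steps are taken. $\square$

**Near-optimality of Theorem 4.** For $\delta=\varepsilon/L$, the bound (19) is $O(L\Delta\varepsilon^{-2}\Lambda)$. In this case $\ell\ge L$, so $\rho t_*$ is a constant and each capped line search uses $O(1)$ function values.

By [8], every deterministic method needs $\Omega(L\Delta\varepsilon^{-2})$ evaluations to find a point with $\|\nabla h\|\le\varepsilon$, for some function $h$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$. The dimension is polynomial in $L\Delta\varepsilon^{-2}$.

Given such a function, consider (1) with no equalities, $x=(u,u')$, $f(x)=h((u-u')/\sqrt2)$ and $y_0=0$. The constants $L$ and $\Delta$ are unchanged, and (20) implies

$$\|\nabla h\|/\sqrt2=\|(\nabla f(x))_-\|\le\varepsilon.$$

So, over problems of unrestricted dimension, no deterministic method improves on (19) with $\delta=\varepsilon/L$ by more than a logarithmic factor.

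## 7 Final remarks

Under the hypotheses of Theorem 3, the growth of the penalty parameter does not worsen the order of complexity of the gradient method. An error $\varepsilon$ requires $\rho$ of order $1/\varepsilon$, and the Hessian of the exponential penalty is stable over distances $1/\rho$. Steps of that length are all that the $O(\varepsilon^{-2})$ bound needs. Proposition 1 shows that this benefit can be lost if the preconditioner ignores the penalty.

The analysis assumes exact arithmetic, and we report no numerical experiments. Rule (21) may call for a new factorization at every iteration, and we have no better bound on the number of factorizations. We also do not know whether the logarithm in Theorem 4 is necessary for the exponential penalty.
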